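# Multilevel Residual Averaging for Distributed Agnostic Learning with Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication limits what machines can gain by learning together, but tight bit bounds are known only for special models. We determine the trade-off, up to logarithmic factors, for agnostic classification with an arbitrary finite hypothesis class. If $m$ machines hold $n$ i.i.d. examples each and write $b$ bits in total, the minimax excess error is
$$\widetilde\Theta\Big(\frac1{\sqrt{mn}}+\frac{\gamma_{\min\{b,n\}}}{\sqrt{bn}}\Big)$$
for all $m,n,b$, where $\gamma_k$ is the largest factorization norm of the class on $k$ points. The upper bound is attained by a proper two-round protocol, multilevel residual averaging (MRA). The lower bound allows unlimited interaction and improper outputs. As a consequence, every class of fixed VC dimension $v\ge2$ can be learned at the centralized rate with $\widetilde O(m^v)$ bits, however large $n$ is. For large $n$, halfspaces in $d$ dimensions need $\widetilde\Theta(m^d)$ bits, while axis-parallel boxes need $\widetilde\Theta(m)$.

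## 1. Introduction

Large training sets are often spread over many machines. With $n$ examples, one machine learns a finite class $\mathcal H$ to excess error $O(\sqrt{\log|\mathcal H|/n})$. Pooling the data of $m$ machines improves this by a factor $\sqrt m$. The two generic ways to obtain the improvement are expensive: shipping the data costs $mn$ examples, and shipping all empirical errors costs $m|\mathcal H|$ numbers.

Acharya et al. (2019) asked when a hypothesis class can be learned at the centralized rate with communication sublinear in its dimension. They gave positive answers for certain norm-bounded linear models. They also observed that a finite class is an $\ell_1/\ell_\infty$ linear model of dimension $|\mathcal H|$, for which the answer is negative in the worst case. This leaves open which property of a given class decides its communication cost.

We answer this question for binary classification with finite classes. Throughout, $\widetilde O$ and $\widetilde\Theta$ hide powers of the logarithms of the class size, the domain size and the bit budget. Our contributions are the following.

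- We give a protocol, MRA, whose error for every class and every $m,n,b$ is controlled by one sequence $\gamma_k$. Up to logarithms, this sequence is the combinatorial discrepancy of the class.
- We prove a lower bound for each individual class that matches up to logarithmic factors. To our knowledge, no such characterization was known.
- When $n\ge b^2$, we remove all dependence on the domain size. The characterization then applies even if a single example is too long to send.
- We derive the trade-offs for halfspaces, boxes and parities. They show that VC dimension bounds the communication cost but does not determine it.

## 2. Related Works

We first fix the model. Let $\mathcal X$ be finite and let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ with $|\mathcal H|\ge2$. Each of $m$ machines holds $n$ independent examples from an unknown distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. Write
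$$c(f)=\mathbb E_{\mathcal D}[yf(x)],\qquad \mathrm{err}(f)=\frac{1-c(f)}2 .$$
The machines write at most $b\ge1$ bits in total on a shared board and may use public and private coins. The board and the public coins determine who writes next and when to stop. Machine 1 then outputs any $\hat h:\mathcal X\to\{\pm1\}$, using the board and its own data, at no charge. The minimax excess error is
$$\mathcal E(m,n,b)=\inf_{\text{protocol}}\ \sup_{\mathcal D}\ \mathbb E\Big[\big(\mathrm{err}(\hat h)-\min_{h\in\mathcal H}\mathrm{err}(h)\big)_+\Big].$$
The positive part matters only for improper learners, which could otherwise offset failed runs by beating the class on other runs.

**Learning with Few Bits.** Shamir (2014), Braverman et al. (2016) and Dagan & Shamir (2018) prove lower bounds for detecting a hidden biased coordinate or correlation. Our lower bound embeds such a problem in an arbitrary class and then follows the method of Braverman et al., which uses an inequality of Jayram (2009). Acharya et al. (2019; 2021) study convex problems in $\ell_p$ geometries. When few bits are extracted from each example separately, learnability is polynomially related to statistical query complexity (Steinhardt et al., 2016; Feldman, 2017). In our model a machine may compress its whole sample jointly. Balcan et al. (2012) and Kane et al. (2019) treat general classes when the machines' data need not be identically distributed.

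**Factorization Norms and Discrepancy.** The $\gamma_2$ norm approximates hereditary discrepancy within logarithmic factors (Matoušek et al., 2020). An approximate version characterizes non-interactive locally private agnostic learning (Edmonds et al., 2020). The closest general upper bound is that of Huang & Yi (2017), who use discrepancy to summarize arbitrarily partitioned data. At accuracy $(mn)^{-1/2}$, such summaries grow polynomially with $n$. For halfspaces they have about $n^{d/(d+1)}$ points per machine.

**Variance Reduction.** Our estimator has the form of multilevel Monte Carlo (Heinrich, 1998; Giles, 2008). Its last term lets one machine's residual under a linear compressor stand in for the average residual, a device used for gradients by Xu & Huang (2022). We also use leave-one-out symmetrization (Haussler et al., 1994), leave-one-out analysis of ridge regression (Zhang, 2003), modulo quantization (Davies et al., 2021; Mayekar et al., 2021), and maximal-volume selection (Goreinov & Tyrtyshnikov, 2001).

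## 3. Multilevel Residual Averaging

### 3.1. Motivation

Suppose each $h$ splits as $\Pi h+e$, where $\Pi h$ lies in the span of $k$ publicly known functions and $\mathbb E e(x)^2\le1/m$. Then $k$ averages from each machine suffice to estimate every $c(\Pi h)$.

The remainder $c(e)$ cannot be dropped, since it may be far larger than the target accuracy $(mn)^{-1/2}$. It does not have to be communicated either, because machine 1 can estimate it alone with variance at most $1/(mn)$. Thus $k$ need not grow with $n$.

Two obstacles remain. A good $\Pi$ depends on the unknown distribution, and $mk$ numbers are more than necessary. We construct $\Pi$ from a few unlabeled points, and we collect fine components from fewer machines than coarse ones.

### 3.2. Algorithm

**Definition 3.1.** (Factorization Profile) For nonempty $S\subseteq\mathcal X$, let $\gamma_2(\mathcal H|_S)$ be the least $\gamma$ for which there are Euclidean vectors with
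$$h(x)=\langle u_h,v_x\rangle,\qquad \|u_h\|\le\gamma,\qquad \|v_x\|\le1\qquad(h\in\mathcal H,\ x\in S).$$
Set $\gamma_k=\max_{|S|\le k}\gamma_2(\mathcal H|_S)$.

The sequence is nondecreasing and $\gamma_1=1$. Taking direct sums of factorizations gives
$$\gamma_{k+k'}^2\le\gamma_k^2+\gamma_{k'}^2,\qquad\text{so}\qquad 1\le\gamma_k\le\sqrt k.\tag{1}$$

**Dictionary.** Fix in advance one optimal factorization for every set $S$. Let $x_1,x_2,\dots$ be the first points of machine 1, which we call anchors. For a level $j\ge0$ and a point $x$, use the factorization of the set $\{x_1,\dots,x_{2^j-1},x\}$ to define
$$\psi_{j,i}(x)=v_x^\top\Big(I+\sum_{t<2^j}v_{x_t}v_{x_t}^\top\Big)^{-1}v_{x_i},\qquad 1\le i<2^j .$$
The factorization varies with $x$, but anyone who knows the anchors can evaluate $\psi_{j,i}$. With $\alpha_{j,i}(h)=h(x_i)$, put
$$\Pi_jh=\sum_{1\le i<2^j}\alpha_{j,i}(h)\,\psi_{j,i},\qquad e_j=h-\Pi_jh.\tag{2}$$
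In particular, $\Pi_0h=0$ and $e_0=h$.

**Parameters.** Let $\ell=\lceil\log_2(2|\mathcal X|)\rceil$ be the length of a labeled example, and set
$$L=\log_2(2b),\qquad w=\lceil3L\rceil,\qquad \beta=\frac b{3Lw},\qquad m_j=\min\{m,\,1+\lfloor\beta/2^j\rfloor\}\quad(j\ge1).$$
Let $K=2^J$ be the largest power of two not exceeding $1+\min\{b/(3\ell),n/2\}$. The last $n_0=\lceil n/2\rceil$ examples of each machine are its *working examples*. They are independent of the anchors.

**Algorithm 1: One run of MRA.**

1. Machine 1 broadcasts $K-1$ anchors.
2. For $j=1,\dots,J$ and $i<2^j$, machines $2,\dots,m_j$ send their working averages of $y\psi_{j,i}(x)$. Each average is sent with the $w$-bit code of Lemma A.2.
3. Machines $2,\dots,m$ forward $\lfloor b/(3\ell)\rfloor$ working examples in total, in a fixed order, or all of them if there are fewer.
4. If machine 1 now holds all working examples, it returns the empirical correlations. Otherwise it evaluates (3) below for every $h$, using the decoded averages.

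For $1\le j\le J$, let $A_jf$ be the average of $yf(x)$ over the working examples of machines $1,\dots,m_j$. Let $A_{J+1}f$ be the average over the working examples that machine 1 holds after step 3. The estimator is
$$\hat c(h)=\sum_{j=1}^JA_j(\Pi_jh-\Pi_{j-1}h)+A_{J+1}e_J.\tag{3}$$
Since $m_j$ is nonincreasing, step 2 supplies everything needed for the sum. Each of steps 1–3 costs at most $b/3$ bits. For step 2, this follows from $\sum_j(m_j-1)2^jw\le J\beta w$ and $J\le L$.

**Output.** Let $R$ be the least odd integer that is at least $\max\{3,\log_2|\mathcal H|\}$. MRA performs $R$ parallel runs on disjoint data, each with parameters $\lfloor n/R\rfloor$ and $\lfloor b/R\rfloor$. It returns the $h\in\mathcal H$ with the largest median estimate.

There are two boundary cases. If $b<R$, machine 1 minimizes its own empirical error. If $n<R\le b$, it does so after collecting as many raw examples as the budget allows.

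## 4. Theoretical Analysis

We write $b\wedge n=\min\{b,n\}$. The symbols $C$ and $c_0$ denote positive absolute constants that may change between occurrences. Proofs are in the appendices.

### 4.1. Upper Bound

**Theorem 4.1.** (Excess Error of MRA, Appendix A) For every $\mathcal H$, $\mathcal D$ and $m,n,b\ge1$, MRA writes at most $b$ bits and has expected excess error at most
$$C\sqrt{\frac{\log|\mathcal H|}{mn}}+C\log|\mathcal H|\,\big(L^2+\sqrt\ell\big)\frac{\gamma_{b\wedge n}}{\sqrt{bn}}.\tag{4}$$

*Remark 4.2.* No logarithm of $n$ appears. A budget with $b\ge m\gamma_b^2(L^4+\ell)\log|\mathcal H|$ gives the centralized rate $O(\sqrt{\log|\mathcal H|/(mn)})$ for every $n$.

### 4.2. Lower Bound

**Theorem 4.3.** (Excess Error of Any Protocol, Appendix B) For every $\mathcal H$ and $m,n,b\ge1$,
$$\mathcal E(m,n,b)\ge c_0\Big(\frac1{\sqrt{mn}}+\frac{\gamma_{b\wedge n}}{L^{3/2}\sqrt{bn}}\Big).\tag{5}$$

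*Remark 4.4.* Together, the theorems show that error $\widetilde O((mn)^{-1/2})$ is attainable with $b$ bits if and only if
$$\gamma_{b\wedge n}^2=\widetilde O(b/m).$$
MRA uses one broadcast followed by one round of simultaneous replies, and it estimates the errors of all hypotheses. Hence further interaction, improper outputs, and the freedom to seek just one good hypothesis improve the error by at most logarithmic factors.

*Remark 4.5.* The gap between (4) and (5) includes a factor $\log|\mathcal H|$. We therefore do not determine the sharp polynomial dependence on the description length of a hypothesis. We also make no claim of computational efficiency.

### 4.3. Extension to High-Dimensional Examples

The factor $\sqrt\ell$ is large when examples are long. With enough local data, machine 1 can broadcast names of hypotheses in place of points.

**Theorem 4.6.** (Domain-Free Excess Error, Appendix C) If $n\ge b^2$, a proper two-round protocol with at most $b$ bits satisfies (4) with $\ell$ replaced by $\log|\mathcal H|$.

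*Remark 4.7.* In this regime, the criterion in Remark 4.4 holds up to powers of $\log|\mathcal H|$ and $L$ alone. Some condition on $n$ is necessary. Consider the $d\ge400$ coordinate functions on $\{\pm1\}^d$, with $n=1$ and $b\ge dL$. Appendix B.3 shows that $\mathcal E\ge c_0\sqrt{d/b}$, although $\gamma_1=1$ and $|\mathcal H|=d$. So $\sqrt\ell$ cannot be removed from (4) in general.

## 5. Examples

**Proposition 5.1.** (Profiles of Standard Classes, Appendix D) Let $d,v,q\ge2$. The implied constants below depend only on $d$ or $v$.

1. A class of VC dimension $v$ has $\gamma_k^2=O(k^{1-1/v})$.
2. Halfspaces on $\{1,\dots,q\}^d$ have $\gamma_k^2=\Theta((k\wedge q^d)^{1-1/d})$.
3. Axis-parallel boxes on $\{1,\dots,q\}^d$ have $\gamma_k=O(\log^dq)$.
4. Parities on $\{0,1\}^d$ have $\gamma_k^2=k\wedge2^d$.

These are factorization-norm versions of classical discrepancy estimates (Alexander, 1990; Matoušek, 1999; Matoušek et al., 2020). Our theorems turn them into communication bounds. The table gives the budget at which the two terms of the minimax error balance, for $m\ge2$ and up to logarithmic factors.

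| Class | Total bits |
|---|---|
| Boxes | $m$ |
| Halfspaces | $\min\{m^d,\ mn^{1-1/d},\ mq^{d-1}\}$ |
| VC dimension $v$ | at most $\min\{m^v,\ mn^{1-1/v}\}$ |
| Parities | $m\min\{n,2^d\}$ |

**Halfspaces.** The cost is below the $mn^{d/(d+1)}$ of discrepancy summaries, and it stops growing once $n$ reaches $m^d$. For $n\ge m^d$ and $q\ge m$, it is $\widetilde\Theta(m^d)$.

**Boxes.** Their VC dimension $2d$ exceeds the value $d+1$ for halfspaces. Nevertheless, polylogarithmically many bits per machine suffice on average.

**Parities.** When $b\wedge n\le2^d$, the communication term is $1/\sqrt{\max\{b,n\}}$. Up to the hidden factors, no protocol improves on forwarding raw examples to one machine.

## 6. Conclusion

The factorization profile of a finite class determines its minimax excess error in distributed agnostic classification, up to logarithmic factors, for all sample sizes and bit budgets. A small profile yields linear approximations whose residuals are cheap to estimate. A large profile yields many orthogonal signals that no short transcript can search. It remains open to find the sharp logarithmic factors and to determine which classes admit computationally efficient protocols with this communication.

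## A. Proof of the Upper Bound (Theorem 4.1)

For a real random variable $U$, write $\|U\|_{\rm rms}=(\mathbb EU^2)^{1/2}$.

### A.1. Lemmas

**Lemma A.1.** The dictionary satisfies, for every $h$, $j$ and $i$,
$$|\psi_{j,i}|\le1,\qquad|\alpha_{j,i}(h)|\le1,\qquad\mathbb E\,e_j(x)^2\le C\gamma_{2^j}^2/2^j,\tag{6}$$
with $C=1$. The expectation is over the anchors and an independent point $x$.

*Proof.* The first two bounds follow from the definitions. Let $k=2^j$, fix $x_1,\dots,x_k$, and use the factorization of their underlying set. Put
$$\Sigma=\sum_{t\le k}v_{x_t}v_{x_t}^\top,\qquad\Sigma_i=\Sigma-v_{x_i}v_{x_i}^\top .$$
Suppose $x_i$ is the test point and the others are anchors. The factorization is the same for every $i$, and the residual is
$$\Delta_i=v_{x_i}^\top u_h-v_{x_i}^\top(I+\Sigma_i)^{-1}\Sigma_iu_h=v_{x_i}^\top(I+\Sigma_i)^{-1}u_h .$$
By the Sherman–Morrison formula,
$$\Delta_i=\big(1+v_{x_i}^\top(I+\Sigma_i)^{-1}v_{x_i}\big)\,v_{x_i}^\top(I+\Sigma)^{-1}u_h .$$
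The first factor lies in $[1,2]$. Since $t/(1+t)^2\le1/4$ for $t\ge0$,
$$\sum_{i\le k}\Delta_i^2\le4u_h^\top(I+\Sigma)^{-1}\Sigma(I+\Sigma)^{-1}u_h\le\gamma_k^2 .$$
For i.i.d. points, all $\Delta_i$ have the same distribution. Hence $\mathbb E\Delta_k^2\le\gamma_k^2/k$. ∎

**Lemma A.2.** Let $z$ and $z_0$ be averages of two independent samples of size $n_0$ from the same distribution on $[-1,1]$. For $w\ge3$, there is a $w$-bit code for $z$ from which a receiver holding $z_0$ obtains $\hat z$ with
$$\|\hat z-z\|_{\rm rms}\le57/\sqrt{2^wn_0}.$$

*Proof.* Let $\delta=1/\sqrt{2^wn_0}$, and let $z'$ be the multiple of $\delta$ nearest to $z$. Send $z'/\delta$ modulo $2^w$. The receiver takes for $\hat z$ the point of $z'+2^w\delta\mathbb Z$ nearest to $z_0$.

If $\hat z\ne z'$, then $2^w\delta\le|\hat z-z'|\le2|z'-z_0|$. Thus in all cases
$$|\hat z-z|\le\frac\delta2+\frac{4(z'-z_0)^2}{2^w\delta}.$$
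The difference $z-z_0$ averages $n_0$ independent centered variables bounded by 2, so $\mathbb E(z-z_0)^4\le48/n_0^2$. Using $(z'-z_0)^2\le2(z-z_0)^2+\delta^2/2$, we get $\|(z'-z_0)^2\|_{\rm rms}\le14/n_0$. The total error is at most $\delta/2+56\delta$. ∎

**Lemma A.3.** Suppose the dictionary is independent of the working examples and satisfies (6). Then one run of Algorithm 1 gives, for every $h$,
$$\|\hat c(h)-c(h)\|_{\rm rms}\le\sqrt{\frac2{mn}}+C\big(L^2+\sqrt\ell\big)\frac{\gamma_{b\wedge n}}{\sqrt{bn}}.$$

*Proof.* Let $A_0$ average over all working examples, and set $m_0=m$. We have $\|A_0h-c(h)\|_{\rm rms}\le\sqrt{2/(mn)}$. This settles the case in which machine 1 holds them all.

In the other case, let $N_j$ be the number of examples in $A_j$. Then
$$N_{J+1}\ge\max\Big\{\frac n2,\frac b{3\ell}\Big\},\qquad K\ge\frac12\min\Big\{\frac n2,\frac b{3\ell}\Big\},\qquad\text{so}\quad KN_{J+1}\ge\frac{bn}{12\ell}.\tag{7}$$
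Also $K\le b\wedge n$. Write $\gamma=\gamma_{b\wedge n}$.

First ignore quantization. Since $\Pi_jh-\Pi_{j-1}h=e_{j-1}-e_j$, summation by parts in (3) gives
$$\hat c(h)=A_0h+\sum_{j=0}^J(A_{j+1}-A_j)e_j .$$
Given the dictionary, both $A_je_j$ and $A_{j+1}e_j$ are unbiased for $c(e_j)$. By (6) and the triangle inequality,
$$\|(A_{j+1}-A_j)e_j\|_{\rm rms}\le\frac{C\gamma}{\sqrt{2^j\min\{N_j,N_{j+1}\}}}.$$

- For $j<J$, the term is zero if $m_{j+1}=m$. Otherwise $m_j\ge m_{j+1}\ge\beta/2^{j+1}$, and the quantity under the root is at least $\beta n/4$.
- For $j=J$, either $m_J=m$, in which case $N_J\ge N_{J+1}$, or $KN_J\ge\beta n/2$. By (7), the quantity under the root is at least $\min\{\beta n/2,\ bn/(12\ell)\}$.

There are $J+1\le L$ terms, and $\beta\ge b/(12L^2)$. Their norms therefore sum to at most $C(L^2+\sqrt\ell)\gamma/\sqrt{bn}$.

For quantization, apply Lemma A.2 conditionally on the dictionary, with machine 1's corresponding average as $z_0$. The absolute coefficients of the decoded numbers in (3) sum to at most $\sum_{j=1}^J(2^j+2^{j-1})\le3b$. Since $2^w\ge8b^3$, decoding adds at most $C/\sqrt{bn}$. ∎

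### A.2. Main Proof

Empirical error minimization on $N$ examples has expected excess error at most $C\sqrt{R/N}$. If $b<R$, this gives $C\sqrt{R/n}\le CR/\sqrt{bn}$.

If $n<R\le b$, machine 1 holds at least $\min\{mn,b/\ell\}$ examples. Its excess error is at most
$$C\sqrt{\frac R{mn}}+C\sqrt{\frac{R\ell}b}\le C\sqrt{\frac R{mn}}+CR\sqrt{\frac\ell{bn}}.$$
Both cases satisfy (4).

Now let $b,n\ge R$. By Lemma A.3 and the monotonicity of $\gamma_k$, each run has root mean square error at most
$$\sigma=C\sqrt{\frac R{mn}}+CR\big(L^2+\sqrt\ell\big)\frac{\gamma_{b\wedge n}}{\sqrt{bn}}.$$
The runs are independent. Their median $\tilde c(h)$ errs by more than $t\sigma$ only if at least half of them do. For $t\ge4$, Chebyshev's inequality and a union bound give
$$\Pr\Big[\max_h|\tilde c(h)-c(h)|>t\sigma\Big]\le|\mathcal H|\,2^Rt^{-R}\le(4/t)^R .$$
Integrating and using $R\ge3$ yields $\mathbb E\max_h|\tilde c(h)-c(h)|\le6\sigma$. The excess error of a maximizer of $\tilde c$ is at most $\max_h|\tilde c(h)-c(h)|$, which proves (4). ∎

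## B. Proof of the Lower Bound (Theorem 4.3)

We use the following duality formula (Lee et al., 2008). If $M=(h(x))_{h\in\mathcal H,x\in S}$, then
$$\gamma_2(\mathcal H|_S)=\max_{\mu,P}\big\|D_\mu^{1/2}MD_P^{1/2}\big\|_{\rm tr}.\tag{8}$$
Here $\mu$ and $P$ range over probability vectors on $\mathcal H$ and $S$, $D_\mu$ and $D_P$ are the corresponding diagonal matrices, and $\|\cdot\|_{\rm tr}$ is the sum of singular values.

### B.1. Lemmas

**Lemma B.1.** For every $k\ge1$, there are a distribution $P$ on at most $k$ points with all atoms at least $1/(2k)$, an integer $s\le k$, a number $r>0$, hypotheses $h_1,\dots,h_s\in\mathcal H$, and orthonormal functions $\varphi_1,\dots,\varphi_s\in L_2(P)$ such that
$$\langle h_i,\varphi_i\rangle_P\ge r\quad(i\le s),\qquad r\sqrt s\ge\frac{\gamma_k}{\sqrt2\log_2(2k)} .$$

*Proof.* Take $S$ attaining $\gamma_k$ and $(\mu,P')$ attaining (8). Let $P$ be the equal mixture of $P'$ and the uniform distribution on $S$. Since $P'\le2P$, the matrix $B=D_\mu^{1/2}MD_P^{1/2}$ has $\|B\|_{\rm tr}\ge\gamma_k/\sqrt2$.

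Choose $h_i\in\mathcal H$ successively to be farthest in $L_2(P)$ from the span of its predecessors, until that span contains $\mathcal H$. There are at most $k$ steps. Let $r_1\ge r_2\ge\cdots$ be the distances and $\varphi_i$ the Gram–Schmidt vectors, so that $\langle h_i,\varphi_i\rangle_P=r_i$.

Write $B=\sum_jB_j$ by projecting each hypothesis onto $\mathrm{span}\{\varphi_i:2^j\le i<2^{j+1}\}$. By the greedy choice, each such projection has norm at most $r_{2^j}$. Thus $B_j$ has rank at most $2^j$ and Frobenius norm at most $r_{2^j}$. It follows that
$$\gamma_k/\sqrt2\le\sum_j2^{j/2}r_{2^j}.$$
The sum has at most $\log_2(2k)$ terms. Take $s=2^j$ for the largest term, and $r=r_s$. ∎

The next lemma is a form of the Gaussian detection bound of Braverman et al. (2016). We include a proof.

**Lemma B.2.** Let $m'$ machines hold independent vectors $Z_p\sim N(\theta,I_s)$ and write at most $b$ bits. Fix the public coins. Let $Q_0$ be the law of the transcript when $\theta=0$, and $Q_i$ its law when $\theta$ is $\rho$ times the $i$-th unit vector, where $0<\rho\le1$. Then
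$$\frac1s\sum_{i=1}^s\mathrm{TV}(Q_0,Q_i)\le\Big(\frac{120\rho^2b}s+16m'\exp\big(-\tfrac1{8\rho^2}\big)\Big)^{1/2}.$$

*Proof.* Write $\mathsf H(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$, so that $\mathrm{TV}\le\mathsf H$.

*Step 1: reduction to one machine (Jayram, 2009).* Fix $i$. Let $Q^U$ be the transcript law when only the machines in $U$ have the shifted mean, and put $F(U)=\mathsf H^2(Q_0,Q^U)$. The probability of a transcript is a product of one factor per machine. For disjoint $U,V$, this gives $Q^UQ^V=Q_0Q^{U\cup V}$, and hence $\mathsf H^2(Q^U,Q^V)=F(U\cup V)$.

For disjoint $U_1,\dots,U_t$, the inequality $\sum_{a<a'}\|z_a-z_{a'}\|^2\le t\sum_a\|z_a\|^2$ therefore gives
$$\sum_{a<a'}F(U_a\cup U_{a'})\le t\sum_aF(U_a).$$
For even $t$, a random perfect matching contains each pair with probability $1/(t-1)$. So some matching merges the sets in pairs while increasing $\sum_aF(U_a)$ by a factor of at most $t/(t-1)$. Start from singletons, pad with empty sets to a power of two, and iterate. Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$,
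$$\mathsf H^2(Q_0,Q_i)\le4\sum_pF(\{p\}).\tag{9}$$

*Step 2: one coordinate.* All expectations and mutual informations are under $\theta=0$. Let $T$ be the transcript, and define
$$\Lambda=\exp(\rho Z_{p,i}-\rho^2/2),\qquad\bar\Lambda=\min\{\Lambda,\mathrm e\},\qquad u=\mathbb E[\bar\Lambda\mid T],\qquad v=\mathbb E[\Lambda-\bar\Lambda\mid T].$$
The likelihood ratio of $Q^{\{p\}}$ to $Q_0$ is $u+v$. A change of measure gives
$$\delta:=\mathbb Ev\le\Pr[N(0,1)>1/\rho-\rho/2]\le\exp\big(-\tfrac1{8\rho^2}\big).$$

The variable $\bar\Lambda$ is an $\mathrm e\rho$-Lipschitz function of a standard Gaussian, so it is sub-Gaussian with variance proxy $\mathrm e^2\rho^2$. Applying the Donsker–Varadhan inequality to the conditional law of $Z_{p,i}$ given $T$, and averaging over $T$, gives
$$\mathrm{Var}(u)\le2\mathrm e^2\rho^2I(Z_{p,i};T).$$
Since $(\sqrt{u+v}-1)^2\le2(u-1)^2+2v$ and $\mathbb Eu=1-\delta$,
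$$F(\{p\})\le2\mathrm{Var}(u)+2\delta^2+2\delta\le30\rho^2I(Z_{p,i};T)+4\delta.\tag{10}$$

*Step 3: summation.* The coordinates $Z_{p,i}$ are independent, and $T$ takes at most $2^b$ values. Thus $\sum_{p,i}I(Z_{p,i};T)\le b$. Combine this with (9) and (10), and apply Cauchy–Schwarz. ∎

### B.2. Main Proof

**Few machines speak.** At most $b$ machines ever write. Since the inputs are i.i.d., we can assign the role of each new speaker other than machine 1 to the next unused machine. This preserves the law of the output, so we may assume $m\le b+1$.

Choose a point on which two hypotheses disagree. Put all mass on it, with label mean $\pm\varepsilon$, where $\varepsilon=1/(4\sqrt{mn})$. The two laws of the entire sample have KL divergence at most $3mn\varepsilon^2$, and hence total variation below $1/3$. For one of the signs, the output is wrong with probability at least $1/3$, at excess error $\varepsilon$. In terms of the original parameters,
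$$\mathcal E(m,n,b)\ge\frac1{12\sqrt{\min\{m,b+1\}\,n}}.\tag{11}$$
This gives the first term of (5). It also gives the second whenever $\gamma_{b\wedge n}\le CL^{3/2}$.

**Hard distributions.** Let $k=\lfloor(b\wedge n)/(60L)\rfloor$. If $k=0$, then $\gamma_{b\wedge n}^2\le60L$ and (11) suffices. Otherwise (1) gives $\gamma_{b\wedge n}^2\le121L\gamma_k^2$, and Lemma B.1 provides a system with
$$r\sqrt s\ge c_0\gamma_{b\wedge n}/L^{3/2}.\tag{12}$$
If $r\sqrt s<20$, then (11) again suffices. Assume $r\sqrt s\ge20$, and set
$$\rho^2=10^{-4}s/b\le10^{-4}/L,\qquad\tau=\rho/\sqrt{2n}.$$
Under $\mathcal D_i$, draw $x\sim P$ and let $y=\mathrm{sign}(\tau\varphi_i(x)+\xi)$, where $\xi\sim N(0,1)$ is independent.

Let $\kappa=\sqrt{2/\pi}$ and $g(t)=\mathbb E\,\mathrm{sign}(t+\xi)$. Then $|g(t)-\kappa t|\le\kappa|t|^3/6$. The lower bound on the atoms of $P$ gives $|\varphi_i|\le\sqrt{2k}$, so $\mathbb E_P|\varphi_i|^3\le\sqrt{2k}$. Also $\tau^2\le1/(2k)$ and $r\ge20/\sqrt k$. Hence every $f:\mathcal X\to\{\pm1\}$ satisfies, under $\mathcal D_i$,
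$$|c(f)-\kappa\tau\langle f,\varphi_i\rangle_P|\le\kappa\tau^3\sqrt{2k}/6\le\kappa\tau r/8 .$$

Let $G_i$ be the event $\langle\hat h,\varphi_i\rangle_P\ge r/2$. Outside $G_i$,
$$\mathrm{err}(\hat h)-\mathrm{err}(h_i)\ge\kappa\tau r/8.\tag{13}$$
By Bessel's inequality, any output satisfies at most $4/r^2\le s/100$ of the events $G_i$.

**Simulation from Gaussian vectors.** A machine holding $Z\sim N(\theta,I_s)$ can generate a labeled sample without communication. It draws $x_1,\dots,x_n\sim P$ and forms the $n\times s$ matrix $W_{t,i}=\varphi_i(x_t)/\sqrt{2n}$.

If every point $x$ occurs at most $2nP(x)$ times, orthonormality gives $W^\top W\preceq I$. The machine then draws an independent $\xi'\sim N(0,I_n)$ and uses as labels the signs of
$$WZ+(I-WW^\top)^{1/2}\xi'\sim N(W\theta,I_n).$$
When $\theta$ is $\rho$ times the $i$-th unit vector, these labels have exactly the conditional law prescribed by $\mathcal D_i$.

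If some point occurs too often, the machine uses arbitrary labels. By the Chernoff bound, the probability that this happens on any machine is at most
$$(b+1)k\exp(-n/(6k))\le2b^2\exp(-10L)<0.01 .$$

**Conclusion.** Run the learning protocol on the simulated samples. Replace machine 1's Gaussian vector by one with mean zero. This changes the joint law by at most $\rho/2<0.01$ in total variation. Now regard that vector and machine 1's private coins as public coins. The output $\hat h$ becomes a function of the transcript and the public coins.

For each value of the public coins, Lemma B.2 bounds the average total variation by
$$\big(0.012+16b\exp(-1250L)\big)^{1/2}<0.12 .$$
Under $\theta=0$, the average probability of $G_i$ is at most $0.01$. Adding the three comparison errors gives
$$\frac1s\sum_i\Pr_{\mathcal D_i}[G_i]\le0.01+0.12+0.01+0.01<\frac12 .$$
For some $i$, therefore, (13) holds with probability at least $1/2$. Thus
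$$\mathcal E\ge\frac{\kappa\tau r}{16}\ge c_0\frac{r\sqrt s}{\sqrt{bn}}.$$
Together with (11) and (12), this proves (5). ∎

### B.3. Proof of Remark 4.7

Take $P$ uniform on $\{\pm1\}^d$, $\varphi_i=h_i=x_i$, $s=d$, $r=1$ and $\rho^2=10^{-4}d/b\le10^{-4}/L$. Given $Z$, draw a uniform label $y$ and set $x=y\,\mathrm{sign}(Z)$ coordinatewise. Under the $i$-th alternative, $x$ is uniform and $\mathbb E[y\mid x]=g(\rho)x_i$.

The concluding argument of B.2 applies to this exact simulation. For some $i$, the excess error is at least $g(\rho)/4\ge c_0\sqrt{d/b}$ with probability at least $1/2$. ∎

## C. Proof of the Domain-Free Bound (Theorem 4.6)

### C.1. Lemma

**Lemma C.1.** For every distribution $\hat P$ on $\mathcal X$ and every $k\ge1$, there are $g_1,\dots,g_t\in\mathcal H$ with $t<k$ such that each $h\in\mathcal H$ has a representation $h=\sum_i\alpha_ig_i+f$ with
$$|\alpha_i|\le1,\qquad\|f\|_{L_2(\hat P)}^2+\frac{\|f\|_\infty^2}k\le\lambda:=\frac{2\mathrm e\gamma_k^2}k .$$

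*Proof.* Let $V_t$ be the largest Gram determinant of $t$ hypotheses in $L_2(\nu)$, maximized also over measures of the form $\nu=\hat P+k^{-1}\sum_{i\le t}\delta_{x_i}$. Set $V_0=1$.

By Definition 3.1 and Hadamard's inequality for the two factors, every $k\times k$ matrix $(g_i(x_j))$ has determinant at most $\gamma_k^k$ in absolute value. For $t=k$, the measure $\nu$ has mass 2. The Cauchy–Binet formula then gives
$$V_k\le2^k\gamma_k^{2k}/k!\le\lambda^k .$$
So there is a first $t<k$ with $V_{t+1}\le\lambda V_t$, and for this $t$ we have $V_t>0$.

Take $g_1,\dots,g_t$ and $\nu$ attaining $V_t$, with Gram matrix $G$. Let $\sum_i\alpha_ig_i$ be the projection of $h$ in $L_2(\nu)$, and define $f=h-\sum_i\alpha_ig_i$ on all of $\mathcal X$. Replacing $g_i$ by $h$ gives a Gram determinant of at least $\alpha_i^2V_t$. Maximality implies $|\alpha_i|\le1$.

Fix any $x$, and let $z=(g_1(x),\dots,g_t(x),f(x))$. Under $\nu+\delta_x/k$, the tuples $(g_1,\dots,g_t,h)$ and $(g_1,\dots,g_t,f)$ have the same Gram determinant. Using $\det(B+zz^\top/k)=\det B+z^\top\mathrm{adj}(B)z/k$, we obtain
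$$\lambda V_t\ge V_{t+1}\ge\det\big(\mathrm{diag}(G,\|f\|_{L_2(\nu)}^2)+zz^\top/k\big)\ge V_t\big(\|f\|_{L_2(\nu)}^2+f(x)^2/k\big).$$
Since $\nu\ge\hat P$ and $x$ is arbitrary, the claim follows. ∎

### C.2. Main Proof

We modify one run of Algorithm 1. Set $\ell=16\log_2(2b|\mathcal H|)$ and omit step 3. Since $n\ge b^2$, machine 1's own working examples already satisfy (7).

Let $\hat P$ be the empirical distribution of machine 1's first $n'=\lfloor n/2\rfloor$ points. For each $k=2^j$ with $1\le j\le J$, machine 1 applies Lemma C.1. It pads the list to $k-1$ hypotheses using zero coefficients and broadcasts their names. These hypotheses are the functions $\psi_{j,i}$. The total cost is at most $2(K-1)\lceil\log_2|\mathcal H|\rceil\le b/3$.

Machine 1 rounds each coefficient to the nearest multiple of $k^{-2}$ and uses the results as $\alpha_{j,i}(h)$ in (2). The other machines do not need the coefficients. Rounding changes the residual by at most $1/k$ pointwise, so
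$$\|e_j\|_\infty\le4\gamma_k,\qquad\mathbb E_{\hat P}e_j^2\le12\gamma_k^2/k .$$

It remains to verify the last bound in (6). Let $P$ be the true marginal. All possible residuals belong to a fixed family of at most $(3k^2|\mathcal H|)^k$ functions bounded by $4\gamma_k$. For a member $f$ with $\mathbb E_Pf^2>24\gamma_k^2/k$, the multiplicative Chernoff bound gives
$$\Pr\big[\mathbb E_{\hat P}f^2\le12\gamma_k^2/k\big]\le\exp\big(-3n'/(16k)\big).$$
For $k\ge2$ we have $k\le2(K-1)\le b/\ell$, so $n'\ge k^2\ell^2/3$. The union bound over the family is therefore at most
$$\exp\big(k\ln(3k^2|\mathcal H|)-k\ell^2/16\big)\le1/k .$$
Consequently,
$$\mathbb E\,e_j(x)^2\le\frac{24\gamma_k^2}k+\frac{16\gamma_k^2}k .$$
The case $j=0$ is immediate. Thus (6) holds with $C=40$, and the proof of Lemma A.3 applies.

Finally, use the median construction of A.2. Each run meets the sample-size condition, because $\lfloor n/R\rfloor\ge\lfloor b/R\rfloor^2$. The case $n<R\le b$ cannot occur, so no example is ever sent. Since $\sqrt\ell\le C(\sqrt{\log|\mathcal H|}+L^2)$, the theorem follows. ∎

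## D. Proof of the Profile Estimates (Proposition 5.1)

In this appendix, constants may depend on $d$ or $v$.

### D.1. VC Classes

We use the packing lemma (Haussler, 1995; Matoušek, 1999, Chapter 5). It states that if a class has $O(t^v)$ restrictions to any $t$ points, then for every distribution $P$ and $0<\varepsilon\le1$ it has an $\varepsilon$-cover of size $O(\varepsilon^{-v})$ in the metric $P(h\ne h')$. By Sauer's lemma, this applies to classes of VC dimension $v$.

For every $i\ge1$, there is thus an $L_2(P)$-cover with at most $i$ elements and radius $O(i^{-1/(2v)})$. The matrix in (8) is within this Frobenius distance of a matrix of rank at most $i$. Its singular values therefore satisfy $i\sigma_{2i}^2=O(i^{-1/v})$, and also $\sigma_1\le1$. Summing at most $k$ singular values gives $\gamma_k=O(k^{1/2-1/(2v)})$.

### D.2. Halfspaces

Halfspaces have $O(t^d)$ restrictions to $t$ points, so D.1 gives the upper bound.

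For the lower bound, it suffices to consider $2^d\le k\le q^d$. Let $t=\lfloor k^{1/d}\rfloor$, and let $P$ be uniform on $S=\{1,\dots,t\}^d$. Let $\mu$ be the law of a halfspace with a uniform unit normal and an offset uniform in $[-t\sqrt d,t\sqrt d]$. For $x,x'\in S$,
$$\mathbb E_\mu h(x)h(x')=1-c_1\|x-x'\|/t$$
with $c_1>0$. We also have the identity $\|x\|=c_2\int_{\mathbb R^d}(1-\cos\langle\omega,x\rangle)\|\omega\|^{-d-1}d\omega$. Hence, for $z\in\mathbb R^S$ with $\sum_xz_x=0$,
$$\mathbb E_\mu\Big(\sum_xz_xh(x)\Big)^2=\frac{c_1c_2}t\int_{\mathbb R^d}\Big|\sum_xz_x\mathrm e^{\mathrm i\langle\omega,x\rangle}\Big|^2\frac{d\omega}{\|\omega\|^{d+1}}\ge\frac{c_3}t\|z\|^2 .$$
The last step restricts the integral to $[-\pi,\pi]^d$ and uses Parseval's identity. The matrix in (8) therefore has $t^d-1$ singular values of size at least $\sqrt{c_3/t^{d+1}}$. This gives $\gamma_k=\Omega(t^{(d-1)/2})=\Omega(k^{1/2-1/(2d)})$.

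### D.3. Boxes and Parities

Every box is a disjoint union of $O(\log^dq)$ dyadic boxes, and every point lies in $O(\log^dq)$ dyadic boxes. The two incidence vectors factor the indicator matrix with norm $O(\log^dq)$. Passing from indicators to signs at most doubles this norm and adds one.

For parities, the columns of $M$ are orthonormal under the uniform $\mu$. With $P$ uniform on $k\le2^d$ points, the matrix in (8) has $k$ singular values equal to $k^{-1/2}$. So $\gamma_k\ge\sqrt k$, and (1) gives equality. For $k>2^d$ the profile is constant. ∎
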